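# Deep learning of common and individualized change points without sample splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the deep change-point Cox model for current status data, a threshold and a neural network are fitted to the same sample. A handful of subjects decide the threshold, and the network can memorize many more. This study determines what that costs. We assume event probabilities bounded away from 0 and 1, a jump of fixed strength, overlap of the two regimes, and regular design densities, including a bounded density for the threshold variable given the other covariates. Let $\varepsilon_n$ be the squared approximation error of the sieve plus its entropy per observation. The maximum likelihood estimator of a common threshold has error of order $1/n$ as soon as $\varepsilon_n$ is below a constant. For an individualized threshold, which is a $\nu$-smooth function of $k$ covariates, its error is of order at most $n^{-\nu/(\nu+k)}+\varepsilon_n^{1+\nu/k}$. In the worst case over nuisance classes of given entropy, no estimator improves either rate, whether or not it splits the sample. In the same sense, the rate $1/n$ is lost when the threshold variable copies a network input on the search range. The upper bounds rest on an inequality for arbitrary training algorithms that see the threshold variable only through the regime labels.

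**Keywords** Change point · Current status data · Deep neural network · Individualized threshold · Minimax rate · Profile likelihood

## 1 Introduction

A change-point regression model lets covariate effects switch when a variable $E$ crosses an unknown threshold. With finite-dimensional covariate effects, the theory for survival data is well developed. Pons (2003) obtained the rate $1/n$ in the Cox model, Kosorok and Song (2007) treated transformation models, and Deng et al. (2022) replaced the threshold by a hyperplane.

Huang et al. (2026) brought deep neural networks into this framework for current status data. Their model is

$$\Lambda(t\mid X,Z,E)=\Lambda_0(t)\exp\big[\beta_0^\top X+g_0(Z)+\{\gamma_0^\top X+h_0(Z)\}I_{\{E>\zeta_0\}}\big],\tag{1}$$

and they maximize one likelihood over the threshold and the networks. They state the rate $1/n$ for $\zeta_0$ when the network rate $\alpha_n$ is $o(n^{-1/4})$. They propose multivariate and individualized thresholds as further problems.

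The joint fit raises a difficulty that the classical models do not have. The threshold is decided by the $O(1)$ subjects nearest to it, while the network has about $n\alpha_n^2$ weights. A small average error therefore allows the fit to be wrong at every subject that matters. Indeed, the global rate in Theorem 2 of Huang et al. (2026) locates $\zeta_0$ only to within about $\alpha_n^2$. Their Theorem 3 is stated with remainder $o_P(1)$ for the averaged log-likelihood, whereas a limit on the scale $1/n$ needs $o_P(1/n)$.

Related work meets this difficulty with a stronger norm or with held-out data.

- Lee et al. (2018) proved an oracle limit for a re-estimated threshold in sparse linear quantile regression. Their sparsity condition makes the coefficient error small in $\ell_1$. Unlike our oracle result, theirs allows $E$ to be a regressor.
- Londschien et al. (2023) obtained the rate $(\log n)/n$ with a classifier whose error vanishes uniformly over the sample.
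- Qian et al. (2024) showed that in-sample losses can fail for highly adaptive learners and proposed cross-fitting. Their localization bound grows with the prediction error.
- For curved boundaries, the classical rate is $n^{-\nu/(\nu+k)}$ (Korostelev and Tsybakov 1993). The network bound of Imaizumi and Fukumizu (2019) concerns the whole regression function and is the slower of the boundary rate and the rate for the smooth pieces.

We show that neither a stronger norm nor held-out data is needed when $E$ remains random given the other covariates. At a trial threshold, the network learns which side each subject is on, but not which subjects are near the boundary. It therefore cannot concentrate its errors on them. Under the boundedness, jump, overlap and design conditions of Sects. 2 and 3, the contributions are as follows.

(i) For any training algorithm of this kind and a general class of subgroups, we prove a finite-sample bound in which the in-sample error is multiplied by the conditional size of the disputed region. It needs no entropy or stability condition on the algorithm.

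(ii) We deduce rates for the joint maximum likelihood estimator. Common and multivariate thresholds tolerate a sieve whose entropy is a small constant times $n$. For individualized thresholds, a root mean squared nuisance error of $n^{-1/8}$ gives the classical rate for every $\nu$ and $k$.

(iii) For a common threshold and a continuous design density, the oracle limit and a confidence interval without resampling follow from $\varepsilon_n\to0$, however slowly.

(iv) For common and individualized thresholds, we prove matching lower bounds over all estimators, in the worst case over nuisance classes of given size.

Section 2 describes the model and estimators. Section 3 gives the upper bounds and limit theory, and Sect. 4 gives the lower bounds. Section 5 concludes. All lemmas and proofs are in the Appendix.

## 2 Model specification and methodology

### 2.1 Model and estimation

We observe $n\ge3$ independent copies of $(\Delta,U,X,Z,E)$. Here $U$ is the examination time, $\Delta=I_{\{T\le U\}}$, $Z\in[0,1]^r$, and the failure time $T$ is independent of $U$ given $(X,Z,E)$. Write $W=(U,X,Z)$ and $O=(\Delta,W)$.

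In (1), we replace $\{E>\zeta_0\}$ by a general subgroup $\{(W,E)\in S_0\}$, where $S_0$ belongs to a known class $\mathcal S$. The label of subject $i$ under $S$, and the error of $S$, are

$$R_i(S)=I_{\{(W_i,E_i)\in S\}},\qquad d(S)=P(S\triangle S_0),$$

where $P$ is the law of one observation.

For $\xi=(\Lambda,\beta,g,\gamma,h)$ and $j\in\{0,1\}$, put

$$p_\xi^j(W)=1-\exp\big[-\Lambda(U)e^{\beta^\top X+g(Z)+j\{\gamma^\top X+h(Z)\}}\big],$$

$$l_\xi^j(O)=\Delta\log p_\xi^j(W)+(1-\Delta)\log\{1-p_\xi^j(W)\}.$$

The log-likelihood is $L_n(\xi,S)=\sum_i l_\xi^{R_i(S)}(O_i)$. With the contrast $D_\xi=l_\xi^1-l_\xi^0$, define

$$Q_n(S;\xi)=L_n(\xi,S)-L_n(\xi,S_0)=\sum_{i=1}^n\{R_i(S)-R_i(S_0)\}D_\xi(O_i).$$

The true nuisance parameter is $\xi_0$, and $D_0=D_{\xi_0}$.

A **learner** assigns to each label vector $y\in\{0,1\}^n$ a fit $\hat\xi(y)$. This fit is a measurable function of $O_1,\dots,O_n$ and of a random seed independent of the data. We write $\hat\xi_S$ for the fit at $y_i=R_i(S)$. Stochastic gradient methods, dropout, early stopping and cross-validation are all allowed. The only restriction is that $E_1,\dots,E_n$ enter through $y$ alone.

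Given a sieve $\Xi_n$, the profile log-likelihood and the maximum likelihood estimator are

$$PL_n(S)=\sup_{\xi\in\Xi_n}L_n(\xi,S),\qquad \hat S\in\arg\max_{S\in\mathcal S}PL_n(S).\tag{2}$$

The corresponding learner returns an element of $\Xi_n$ that maximizes $\sum_i l_\xi^{y_i}(O_i)$ to within $1/n$.

### 2.2 Three types of change point

Let $I$ be a compact interval and $L\ge1$ a constant.

**Example 1 (Common threshold).** Here $S=\{E>\zeta\}$ with $\zeta\in I$. On $I$, the variable $E$ has a conditional density $f(e\mid W)\le L$ and a marginal density of at least $1/L$.

**Example 2 (Multivariate thresholds).** Here $E\in\mathbb R^q$ has continuous marginals. Each $S\in\mathcal S$ has the form $\{E_j>\zeta_j\text{ for all }j\in J\}$, where the set $J$ is unknown and $|J|\le m$. We assume $P(E\in A\mid W)\le L\,P(E\in A)$ for all Borel sets $A$. Both $q$ and $m$ may grow with $n$.

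**Example 3 (Individualized threshold).** Here $S=\{E>\zeta(Z_1,\dots,Z_k)\}$, where $\zeta$ takes values in $I$ and lies in a fixed Hölder ball of smoothness $\nu>0$. We assume $1/L\le f(e\mid W)\le L$ on $I$, and that $(Z_1,\dots,Z_k)$ has density at least $1/L$.

## 3 Asymptotic properties

Define the population and in-sample errors

$$\|\xi-\xi_0\|^2=\sum_{j=0}^1\mathbb E\{p_\xi^j(W)-p_{\xi_0}^j(W)\}^2,\qquad \mathrm{err}_n(\xi)=\frac1n\sum_{i=1}^n\{D_\xi(O_i)-D_0(O_i)\}^2.$$

A *bracket* $[S^-,S^+]$ consists of the sets $S$ with $S^-\subset S\subset S^+$. Its *mass* is $P(S^+\setminus S^-)$, and its *disputed region* is

$$N=(S^+\cup S_0)\setminus(S^-\cap S_0).$$

We use the following conditions.

(C1) For some $b\in(0,1/2)$, we have $b\le p_\xi^j\le1-b$ for $\xi_0$, for every member of the sieve and for every output of the learner. Put $B=\log(1/b)$, so that $|D_\xi|\le B$.

(C2) For some $\kappa\in(0,B]$ and all $S\in\mathcal S$, $\mathbb E\,Q_n(S;\xi_0)\le-\kappa n\,d(S)$. Put $\eta=\kappa^2/(3000B^2)$.

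(C3) For some $\pi>0$ and all $S\in\mathcal S$, both $P(S\cap S_0\mid W)$ and $P(S^c\cap S_0^c\mid W)$ are at least $\pi$ almost surely.

(C4) For each $\delta>0$, the class $\{S\in\mathcal S:d(S)\le\delta\}$ is covered by at most $e^{V(\delta)}$ brackets of mass at most $\eta\delta$. Their disputed regions satisfy $P(N\mid W)\le\Gamma(\delta)$ almost surely, where $\Gamma\le1$ is nondecreasing.

(C5) The sieve is totally bounded for the distance $\max_j\|p_\xi^j-p_{\xi'}^j\|_\infty$ and contains a $1/n$-net with at most $e^{H_n}$ elements. It also contains some $\xi_n^*$ with $\|\xi_n^*-\xi_0\|\le a_n$. Put
$$\varepsilon_n=a_n^2+H_n/n.$$

(C6) For some $\rho_n\ge(\log n)/n$, the class $\mathcal S$ is covered by at most $e^{n\rho_n}$ brackets of mass at most $\rho_n$.

Condition (C2) says that the jump has fixed strength. By Pinsker's inequality, it holds if the conditional mean of $(p_{\xi_0}^1-p_{\xi_0}^0)^2$, given the variables that define the subgroups, is at least $\kappa/2$. The jump may thus change sign and average to zero. Condition (C3) is the overlap condition. In Examples 1 and 3, it holds if $E$ falls on each side of $I$ with conditional probability at least $\pi$.

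Conditions (C4) and (C6) measure the class of subgroups, and the Appendix verifies them for all three examples. The function $\Gamma$ is a conditional relative of Alexander's capacity function (see Giné and Koltchinskii 2006).

For (C5), consider the sieve of Huang et al. (2026). It uses ReLU networks of depth $O(\log n)$ and width $O(n)$, with $s$ nonzero weights bounded by one, and $q_n$ splines for $\Lambda$. Suppose that $X$, the coefficients and the network outputs are bounded, and that $\Lambda(U)$ is bounded away from zero and infinity. Then (C1) holds, and Lemma 5 of Schmidt-Hieber (2020) gives $H_n=O(s\log^2n+q_n\log n)$. The smoothness of $g_0$ and $h_0$ matters only through $a_n$.

**Theorem 1** *(Arbitrary learners) Assume (C1)–(C4). Let $\delta_n>0$ satisfy $V(\delta)\le\eta n\delta/2$ for all $\delta\ge\delta_n$. For any learner, with probability at least $1-8e^{-\eta n\delta_n}$,*

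$$\frac1nQ_n(S;\hat\xi_S)\le-\frac\kappa4\,d(S)+\frac{40}{b\pi\kappa}\,\Gamma\{2d(S)\}\,\mathrm{err}_n(\hat\xi_S)\tag{3}$$

*simultaneously for all $S\in\mathcal S$ with $d(S)>\delta_n$.*

The learner is retrained for each $S$ and evaluated on its own training data. Nevertheless, its error enters (3) only through a product with $\Gamma$. In Examples 1 and 2, $\Gamma(\delta)$ is of order $\delta$, so the first term absorbs any sufficiently small constant error.

Theorem 1 also applies to alternating algorithms that retrain from a fresh start. At a fixed point, $S$ maximizes $L_n(\hat\xi_S,\cdot)$, so the left side of (3) is nonnegative. In Examples 1 and 2, on the event of the theorem, every fixed point with small in-sample error therefore has $d(S)\le\delta_n$. The network need not be trained to a global optimum.

**Theorem 2** *(Profile likelihood) Assume (C1)–(C6). There is a constant $c>0$, depending only on $b,\kappa,\pi$, with the following property. Suppose that*

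$$V(\delta)\le\eta n\delta/2\quad\text{and}\quad(\varepsilon_n+\rho_n)\,\Gamma(2\delta)\le c\,\delta\qquad\text{for all }\delta\ge\delta_n.\tag{4}$$

*Then, with probability at least $1-8e^{-\eta n\delta_n}-4/n$,*

$$PL_n(S)\le PL_n(S_0)-c\,n\,d(S)\qquad\text{whenever }d(S)>\delta_n.$$

*On this event, every maximizer in (2) satisfies $d(\hat S)\le\delta_n$.*

**Corollary 1** *(Convergence rates) Assume (C1)–(C3) and (C5). There are constants $c_0,C>0$, depending only on $b,\kappa,\pi,L$ and the Hölder ball, such that:*

*(a) in Example 1, $\mathbb E\,d(\hat S)\le C/n$ if $\varepsilon_n\le c_0$;*

*(b) in Example 2, $\mathbb E\,d(\hat S)\le Cm\log(qn)/n$ if $\varepsilon_n\le c_0$;*

*(c) in Example 3, $\mathbb E\,d(\hat S)\le C\{n^{-\nu/(\nu+k)}+\varepsilon_n^{1+\nu/k}\}$.*

Parts (a) and (b) allow a network with a small multiple of $n/\log^2n$ weights. They also allow a small approximation error that never vanishes.

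In part (c), the first term dominates when

$$\varepsilon_n\le n^{-\nu k/(\nu+k)^2}.$$

Since $\nu k/(\nu+k)^2\le1/4$, the condition $\varepsilon_n^{1/2}=O(n^{-1/8})$ suffices for every smoothness and dimension.

We now turn to the limit theory for Example 1, and write $\zeta$ for $\{E>\zeta\}$. Let $\{(v_l,O_l)\}$ be a marked Poisson process in which the pairs $(v_l,W_l)$ have intensity $dv\,f(\zeta_0\mid w)P_W(dw)$. Given these pairs, $\Delta_l$ is Bernoulli with mean $p_{\xi_0}^1(W_l)$ if $v_l>0$, and with mean $p_{\xi_0}^0(W_l)$ otherwise. Define the two-sided compound Poisson process

$$Q(v)=\sum_l\big(I_{\{v_l>v\}}-I_{\{v_l>0\}}\big)D_0(O_l).$$

Let $\hat\zeta$ be the smallest maximizer of $PL_n$, and let $\hat\xi=\hat\xi_{\hat\zeta}$. Let $\hat F_n$ be the distribution function on $I$ whose density is proportional to $\exp L_n(\hat\xi,\zeta)$.

**Theorem 3** *(Oracle property) In Example 1, let the distribution be fixed. Assume (C1)–(C3) and (C5) with $\varepsilon_n\to0$. Suppose that $\zeta_0$ is interior to $I$ and that $f(\cdot\mid w)$ is continuous at $\zeta_0$ for almost every $w$.*

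*(a) For each $M>0$,*

$$\sup_{|\zeta-\zeta_0|\le M/n}\big|PL_n(\zeta)-PL_n(\zeta_0)-Q_n(\zeta;\xi_0)\big|\xrightarrow{P}0.$$

*(b) Suppose also that $D_0(O)$ has no atoms. Then, with probability tending to one, $\hat\zeta$ equals the smallest maximizer of $L_n(\xi_0,\cdot)$. Moreover, $n(\hat\zeta-\zeta_0)$ converges in distribution to the smallest maximizer of $Q$.*

*(c) For $\alpha\in(0,1)$, the interval $\{\zeta:\alpha/2\le\hat F_n(\zeta)\le1-\alpha/2\}$ has length $O_P(1/n)$, and its coverage probability tends to $1-\alpha$.*

Part (a) is a change-point counterpart of the profile likelihood expansion of Murphy and van der Vaart (2000). It needs neither a Donsker condition nor a no-bias condition.

The form of the interval in (c) comes from parametric theory (Ibragimov and Has'minskii 1981; Chernozhukov and Hong 2004; Yu 2012). What is new is that it remains valid when computed from the jointly fitted network, with no further training and no resampling.

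## 4 Minimax optimality

We next ask whether a different procedure, such as a cross-fitted one, could do better.

Let $U$ be uniform on $[1/2,1]$, let $X$ be Bernoulli$(1/2)$, and let $Z$ be uniform on $[0,1]^r$ with $r\ge\max(2,k)$. These variables are independent. Take $I=[-1,1]$ and, for individualized thresholds, the unit Hölder ball. We consider two designs.

- **Design I.** $E$ is uniform on $[-2,2]$ and independent of $W$.
- **Design II.** An independent fair coin is tossed. On heads, $E=2Z_1-1$. On tails, $E$ is uniform on $\{1<|e|\le2\}$, independently of $W$.

In both designs, $E$ is marginally uniform on $[-2,2]$ and (C3) holds with $\pi=1/4$. Define

$$\mathcal R_n(H)=\sup_\Xi\ \inf_{\tilde S}\ \sup_{\xi_0\in\Xi,\ S_0\in\mathcal S}\mathbb E\,d(\tilde S).$$

Here $\Xi$ ranges over nonempty sets of at most $e^H$ parameters that satisfy $1/20\le p_\xi^j\le19/20$ and $|p_\xi^1-p_\xi^0|\ge1/20$. The infimum is over all estimators, which may use knowledge of $\Xi$ and of the design. Thus $\mathcal R_n(H)$ is the best guarantee obtainable from the size of the nuisance class alone. This viewpoint is close to the structure-agnostic one of Balakrishnan et al. (2023).

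**Theorem 4** *(Minimax rates) Let $n\ge8$ and $\log n\le H\le n$. Up to constants depending only on $\nu$ and $k$:*

*(a) for a common threshold in Design I, $\mathcal R_n(H)\asymp1/n$ if $H\le c_0n$;*

*(b) for a common threshold in Design II, $\mathcal R_n(H)\asymp H/n$;*

*(c) for an individualized threshold in Design I,*

$$\mathcal R_n(H)\asymp n^{-\nu/(\nu+k)}+(H/n)^{1+\nu/k}.$$

*In each case, the estimator (2) with $\Xi_n=\Xi$ attains the bound.*

Part (c) shows that the exponent in Corollary 1(c) is exact. In particular, the requirement $n^{-1/8}$ cannot be relaxed when $\nu=k$.

Parts (a) and (b) show that an entropy bound and a smooth marginal density of $E$ do not imply the rate $1/n$. What matters is the conditional law of $E$ given the other covariates.

The least favorable jumps are simple interactions. On a small box they are products of two univariate step functions, and outside it they are constant. Except on a set of arbitrarily small probability, each equals a ReLU network with $O(H)$ unrestricted weights. They do not lie in a fixed Hölder ball, so (b) is not a counterexample to the theorem of Huang et al. (2026) for smooth effects.

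## 5 Concluding remarks

Under the stated conditions, fitting a network and a change point to the same observations costs nothing in worst-case rate. The proof of Theorem 1 uses the outcome model only through the bound on the true and fitted contrasts. It therefore also applies to right-censored and interval-censored likelihoods with bounded contrasts.

The jump has fixed strength throughout, and the existence of a change point is assumed. Interpolating learners need not have small in-sample error, so there is no conflict with the failures found by Qian et al. (2024). Warm starts that carry information about earlier labels are not covered, and we do not prove that an alternating algorithm reaches a good fixed point. Finally, Theorem 4 is a worst-case statement, and particular nuisance classes may allow faster rates.

## Appendix: Technical lemmas and proofs

For a set $A$ of values of $(W,E)$, let $n_A=\sum_iR_i(A)$. We often use the following consequence of $e^t\le1+2t$ on $[0,1]$. For independent copies $Y_i$ of a variable $Y\in[0,1]$,

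$$\Pr\Big(\sum_iY_i>2n\,\mathbb EY+x\Big)\le e^{-x}.\tag{5}$$

### A.1 A learner cannot find the boundary

Call $y\in\{0,1\}^n$ *compatible* with $[S^-,S^+]$ if $R_i(S^-)\le y_i\le R_i(S^+)$ for all $i$.

**Lemma 1** *Assume (C1) and (C3). Let $[S^-,S^+]$ be a bracket of mass $\mu$ that contains a member of $\mathcal S$. Let $N$ be any set with $P(N\mid W)\le\Gamma_0$ almost surely. For each $y\in\{0,1\}^n$, let $e_1(y),\dots,e_n(y)\in[0,1]$ be measurable functions of $O_1,\dots,O_n$ and the seed. For $t,x>0$, with probability at least $1-e^{-x}$, every compatible $y$ satisfies*

$$t\sum_iR_i(N)e_i(y)\le(e^t-1)\frac{\Gamma_0}{b\pi}\sum_ie_i(y)+n\mu+x.$$

The proof sums over all $2^n$ label vectors, in the manner of a Kraft inequality argument (Barron and Cover 1991). The use of concealed information in place of held-out subjects also underlies masking in multiple testing (Lei and Fithian 2018).

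*Proof.* Put $A_1=S^+$, $A_0=(S^-)^c$, $w_j(O)=P(A_j\mid O)$ and $\lambda=\Gamma_0/(b\pi)$. By (C3), $P(A_j\mid W)\ge\pi$. The probability of either value of $\Delta$ given $(W,E)$ lies in $[b,1]$. Bayes' formula therefore gives

$$P(N\mid O)\le\lambda\,w_j(O),\qquad j=0,1.$$

A vector $y$ is compatible exactly when $\prod_iR_i(A_{y_i})=1$. Define

$$\mathcal Z=\sum_{y\in\{0,1\}^n}\ \prod_{i=1}^nR_i(A_{y_i})\exp\big\{tR_i(N)e_i(y)-(e^t-1)\lambda e_i(y)\big\}.$$

Condition on $O_1,\dots,O_n$ and the seed. Then all the $e_i(y)$ are fixed, and the $E_i$ are independent. By convexity, $e^{tu}\le1+(e^t-1)u$ for $u\in[0,1]$. Hence the conditional mean of $R_i(A_{y_i})\exp\{tR_i(N)e_i(y)\}$ is at most

$$w_{y_i}(O_i)+(e^t-1)e_i(y)P(N\mid O_i)\le w_{y_i}(O_i)\exp\{(e^t-1)\lambda e_i(y)\}.$$

The conditional mean of $\mathcal Z$ is thus at most

$$\sum_y\prod_iw_{y_i}(O_i)=\prod_i\{w_0(O_i)+w_1(O_i)\}=\prod_i\{1+P(S^+\setminus S^-\mid O_i)\}.$$

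It follows that $\mathbb E\mathcal Z\le(1+\mu)^n\le e^{n\mu}$. By Markov's inequality, $\mathcal Z\le e^{n\mu+x}$ with probability at least $1-e^{-x}$. On that event, every summand obeys the same bound. ∎

### A.2 Proof of Theorem 1

Fix $\delta=2^j\delta_n$ with $j\ge1$. Consider a bracket from (C4) that contains some $S'\in\mathcal S$ with $\delta/2<d(S')\le\delta$, and fix one such $S'$. Let $F=S^+\setminus S^-$, and let $N$ be the disputed region. Every $S$ in the bracket satisfies

$$S\triangle S_0\subset N\subset(S\triangle S_0)\cup F.\tag{6}$$

In particular, $P(N)\le2\delta$. We claim that each of the following four statements fails with probability at most $e^{-\eta n\delta}$:

$$n_F\le3\eta n\delta,\qquad n_N\le5n\delta,\qquad Q_n(S';\xi_0)\le-\tfrac38\kappa n\delta,\tag{7}$$

$$\sum_iR_i(N)(D_{\hat\xi(y)}-D_0)^2(O_i)\le\frac{2n\Gamma(\delta)}{b\pi}\,\mathrm{err}_n\{\hat\xi(y)\}+8B^2\eta n\delta\quad\text{for all compatible }y.\tag{8}$$

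The first two follow from (5).

For the third, each summand $Y$ of $Q_n(S';\xi_0)$ has $|Y|\le B$, $\mathbb EY\le-\kappa\delta/2$ and $\mathbb EY^2\le B^2\delta$. Take $u=\kappa/(16B^2)$ and use $e^z\le1+z+z^2$ for $|z|\le1$. The failure probability is at most

$$\exp\{n\delta(-u\kappa/8+u^2B^2)\}=\exp\{-n\delta\kappa^2/(256B^2)\}\le e^{-\eta n\delta}.$$

Statement (8) is Lemma 1 with $t=1$, $x=\eta n\delta$ and

$$e_i(y)=(D_{\hat\xi(y)}-D_0)^2(O_i)/(4B^2).\tag{9}$$

Now let $S$ lie in the bracket. Its label vector is compatible, and

$$Q_n(S;\hat\xi_S)\le Q_n(S';\xi_0)+Bn_F+\sum_iR_i(N)\,|D_{\hat\xi_S}-D_0|(O_i).$$

Apply $|z|\le\kappa/80+20z^2/\kappa$ to the last sum, and then use (7) and (8):

$$\frac1nQ_n(S;\hat\xi_S)\le\Big(-\frac{3\kappa}8+\frac\kappa{16}+3B\eta+\frac{160B^2\eta}\kappa\Big)\delta+\frac{40}{b\pi\kappa}\Gamma(\delta)\,\mathrm{err}_n(\hat\xi_S).$$

Since $\kappa\le B$, the two terms containing $\eta$ sum to at most $163B^2\eta/\kappa\le\kappa/16$. The coefficient of $\delta$ is therefore at most $-\kappa/4$. When $\delta/2<d(S)\le\delta$, this gives (3).

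Put $x_0=\eta n\delta_n$. We may assume $x_0\ge1$, since otherwise there is nothing to prove. Summing over all brackets and all $j$, the failure probability is at most

$$\sum_{j\ge1}4\exp(-2^{j-1}x_0)\le8e^{-x_0}.\qquad∎$$

**Remark 1** Lemma 1 does not require $N$ to be related to the bracket. Fix one bracket of mass at most $\eta\delta_n$ that contains a member of $\mathcal S$. Use it to define compatibility in every instance of (8), keeping $N$ unchanged. The same proof then gives (3), with the same probability, with $\hat\xi(y)$ in place of $\hat\xi_S$. The bound holds simultaneously for all $y$ compatible with the fixed bracket and all $S$ with $d(S)>\delta_n$.

### A.3 Proof of Theorem 2

Write $\bar\varepsilon=\varepsilon_n+\rho_n$. The next lemma follows the standard argument for sieve likelihoods.

**Lemma 2** *Assume (C1), (C3), (C5) and (C6). There is a constant $C_1=C_1(b,\pi)$ such that, with probability at least $1-4/n$, all $\xi\in\Xi_n$ and $S\in\mathcal S$ satisfy*

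$$\mathrm{err}_n(\xi)\le C_1\bar\varepsilon+\frac{C_1}n\{L_n(\xi_n^*,S_0)-L_n(\xi,S)\}_+.$$

*Proof.* Choose one $S'\in\mathcal S$ from each bracket in (C6) that meets $\mathcal S$, and let $\xi'$ range over the net in (C5). Bernoulli laws with means $u,v\in[b,1-b]$ have Hellinger affinity at most $1-(u-v)^2/4$ and chi-square divergence at most $2(u-v)^2/b$. Together with (C3), this gives

$$\mathbb E\,e^{\{L_n(\xi',S')-L_n(\xi_0,S_0)\}/2}\le e^{-n\pi\|\xi'-\xi_0\|^2/4},\qquad \mathbb E\,e^{L_n(\xi_0,S_0)-L_n(\xi_n^*,S_0)}\le e^{2na_n^2/b}.$$

Also, $|D_\xi-D_{\xi'}|\le b^{-1}\sum_j|p_\xi^j-p_{\xi'}^j|$ for any two parameters satisfying (C1).

There are at most $e^{n\bar\varepsilon}$ pairs $(\xi',S')$. Take $x=2n\bar\varepsilon$, and apply Markov's inequality and (5). Outside an event of probability at most $4e^{-n\bar\varepsilon}\le4/n$, all pairs satisfy

$$\frac{n\pi}2\|\xi'-\xi_0\|^2\le L_n(\xi_n^*,S_0)-L_n(\xi',S')+\frac{2na_n^2}b+3x,$$

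$$\mathrm{err}_n(\xi')\le4b^{-2}\|\xi'-\xi_0\|^2+4B^2x/n,$$

and every bracket satisfies $n_{S^+\setminus S^-}\le2n\rho_n+x$.

Given $(\xi,S)$, choose $\xi'$ within $1/n$ of $\xi$, and $S'$ in the same bracket as $S$. Then

$$|L_n(\xi,S)-L_n(\xi',S')|\le b^{-1}+B(2n\rho_n+x),\qquad \mathrm{err}_n(\xi)\le2\,\mathrm{err}_n(\xi')+8(bn)^{-2}.$$

The lemma follows because $n\bar\varepsilon\ge1$. ∎

To prove Theorem 2, use the learner corresponding to (2). It can be chosen measurably from a countable dense subset of $\Xi_n$. Put $G(S)=PL_n(S_0)-PL_n(S)$. By the definition of this learner,

$$Q_n(S;\hat\xi_{S_0})-1/n\le-G(S)\le Q_n(S;\hat\xi_S)+1/n.\tag{10}$$

Moreover, $L_n(\xi_n^*,S_0)-L_n(\hat\xi_S,S)\le G(S)+1/n$. Lemma 2 therefore gives

$$\mathrm{err}_n(\hat\xi_S)\le2C_1\bar\varepsilon+C_1G(S)_+/n.\tag{11}$$

Let $C_2=40C_1/(b\pi\kappa)$. For $d(S)>\delta_n$, we combine (3), (10) and (11) with $\Gamma\le1$ to obtain

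$$\frac\kappa4n\,d(S)\le(1+C_2)G(S)_++\frac1n+2C_2n\bar\varepsilon\,\Gamma\{2d(S)\}.$$

We may again assume $\eta n\delta_n\ge1$, so that $1/n\le\kappa n\,d(S)/16$. Take $c=\kappa/\{32(1+C_2)\}$. By (4), the last term is also at most $\kappa n\,d(S)/16$. Hence $G(S)\ge c\,n\,d(S)$. ∎

### A.4 Proof of Corollary 1

If (4) holds for $\delta_n$, it holds for every larger value. Integrating the tail bound of Theorem 2 gives

$$\mathbb E\,d(\hat S)\le\delta_n+(8/\eta+4)/n.\tag{12}$$

In each cover for (C4), we keep only brackets that contain some $S\in\mathcal S$ with $d(S)\le\delta$.

*Example 1.* The thresholds with $d(S)\le\delta$ form an interval of probability at most $2\delta$ and length at most $2L\delta$. Divide it into $\lceil2/\eta\rceil$ pieces of equal probability. This gives

$$V(\delta)=\log\lceil2/\eta\rceil,\qquad\Gamma(\delta)=\min(1,2L^2\delta).$$

Dividing $I$ into $n$ pieces of equal probability gives $\rho_n=(\log n)/n$. Thus (4) holds with $\delta_n=C/n$ when $\varepsilon_n$ and $\rho_n$ are at most a small constant $c_0$.

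*Example 2.* Round each threshold up and down to a grid of marginal quantiles with $\lceil m/u\rceil$ cells. This gives at most $(1+q\lceil m/u\rceil)^m$ brackets of mass at most $u$. For $u\ge m/n$, the count is at most $(1+qn)^m$, so we may take $\rho_n=m\log(1+qn)/n$. The disputed regions depend only on $E$, so (6) gives $\Gamma(\delta)=\min(1,2L\delta)$. Thus (4) holds with $\delta_n=2\rho_n/\eta$ when $\varepsilon_n,\rho_n\le c_0$.

In both examples, if $\rho_n>c_0$, the claimed bound is trivial for large $C$.

*Example 3.* The Hölder ball has a supremum-norm $u$-net whose log-cardinality is at most $Cu^{-k/\nu}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Shift the centers by $\pm u$ and truncate them to $I$. The resulting brackets have conditional mass at most $2Lu$ given $W$. Hence $V(\delta)\le C\delta^{-k/\nu}$, and we may take $\rho_n=Cn^{-\nu/(\nu+k)}$.

Let $\psi=\zeta-\zeta_0$, so that its Lebesgue $L_1$ norm satisfies $\|\psi\|_1\le L^2d(S)$. On any subcube of side $w\le1$, the function $\psi$ is within $Cw^\nu$ of a Taylor polynomial. Equivalence of norms for polynomials of bounded degree gives

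$$\|\psi\|_\infty\le C(w^{-k}\|\psi\|_1+w^\nu).$$

Optimizing over $w$ yields $\|\psi\|_\infty\le C\,d(S)^{\nu/(\nu+k)}$. By (6), we may therefore take $\Gamma(\delta)=\min\{1,C\delta^{\nu/(\nu+k)}\}$. Condition (4) then holds with

$$\delta_n=C\{n^{-\nu/(\nu+k)}+(\varepsilon_n+\rho_n)^{1+\nu/k}\}.$$

Since $\rho_n^{1+\nu/k}\le C\rho_n$, part (c) follows. ∎

### A.5 Proof of Theorem 3

Fix $M$, and take $n$ large enough that $\zeta_0\pm M/n\in I$. Consider the bracket

$$\big[\{E>\zeta_0+M/n\},\ \{E>\zeta_0-M/n\}\big].\tag{13}$$

Its disputed region $N$ satisfies $P(N\mid W)\le2LM/n$, so $n_N=O_P(1)$.

For $|\zeta-\zeta_0|\le M/n$, we have $|G(\zeta)|\le Bn_N$. By (11), with probability tending to one, all these $\zeta$ satisfy

$$\mathrm{err}_n(\hat\xi_\zeta)\le u_n:=2C_1\bar\varepsilon+n^{-1/2},$$

and $u_n\to0$.

Apply Lemma 1 with the errors (9), $t=\log(1/u_n)$ and $x=\sqrt t$. For these fits, its right side is at most $C_M+\sqrt t$, where $C_M$ does not depend on $n$. Divide by $t$ and apply the Cauchy–Schwarz inequality over the $n_N$ subjects in $N$. This gives

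$$\sup_{|\zeta-\zeta_0|\le M/n}\ \sup_{|\zeta'-\zeta_0|\le M/n}\big|Q_n(\zeta';\hat\xi_\zeta)-Q_n(\zeta';\xi_0)\big|\xrightarrow P0.\tag{14}$$

*Part (a).* This follows from (10) and (14).

*Part (b).* The points $(n(E_i-\zeta_0),O_i)$ with first coordinate in $[-M,M]$ form a binomial process. Its total variation distance from the Poisson process with the same mean measure is at most $nP(N)^2\to0$. By dominated convergence, this mean measure converges in total variation to that of $\{(v_l,O_l)\}$ on $[-M,M]$. Hence

$$Q_n(\zeta_0+\cdot/n;\xi_0)\to Q\quad\text{in total variation, as processes on }[-M,M].\tag{15}$$

Convergence of the mean measures and (C2) give $\mathbb EQ(v)\le-\kappa|v|/L$. By the strong law, $Q(v)$ tends to $-\infty$ linearly as $|v|\to\infty$.

The mark laws are absolutely continuous with respect to the law of $O$, so the jumps of $Q$ have no atoms. Its finitely many steps on $[-M,M]$ therefore have distinct heights almost surely. By (15), the smallest gap between the step heights of $Q_n(\cdot;\xi_0)$ in the window is bounded away from zero in probability. By (a), the two criteria then select the same step in the window with probability tending to one.

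Apply Theorem 2 to the sieves $\Xi_n$ and $\{\xi_0\}$. For large $M$ and $n$, all global maximizers of both criteria lie in the window with probability arbitrarily close to one. Together with (15), this proves both claims in (b).

*Part (c).* Choose $M$ so that $|\hat\zeta-\zeta_0|\le M/n$ with high probability. The labels used for $\hat\xi$ are then compatible with (13), and $\mathrm{err}_n(\hat\xi)\le u_n$ with high probability.

Apply Remark 1 to (13) with $\delta_n=M'/n$, where $M'\ge2LM/\eta$ is large. Since $\Gamma(\delta)\le2L^2\delta$ and $u_n\to0$, with high probability

$$Q_n(\zeta;\hat\xi)\le-\frac{\kappa}{8L}\,n|\zeta-\zeta_0|\qquad\text{whenever }|\zeta-\zeta_0|>LM'/n.\tag{16}$$

This controls the tails of the integrals below. On the remaining window, use (14) and (15) with $LM'$ in place of $M$. Letting $M'$ and then $M$ increase, we obtain

$$\Big(n\int_{I\cap(-\infty,\zeta_0]}e^{Q_n(\zeta;\hat\xi)}d\zeta,\ \ n\int_Ie^{Q_n(\zeta;\hat\xi)}d\zeta\Big)\xrightarrow d\Big(\int_{-\infty}^0e^{Q},\ \int_{-\infty}^\infty e^Q\Big).$$

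Both limits are positive and finite. Hence $\hat F_n(\zeta_0)\xrightarrow d\mathcal F(0)$, where $\mathcal F(v)=\int_{-\infty}^ve^Q/\int e^Q$. With (16), this also shows that the interval has length $O_P(1/n)$.

It remains to show that $\mathcal F(0)$ is uniform. The variable $e^{Q(u)}$ is the likelihood ratio of the Poisson process whose marks switch law at $u$ instead of at $0$. Under that law, $Q(u+\cdot)-Q(u)$ has the original distribution of $Q$. For bounded measurable $\phi$, it follows that

$$\mathbb E\,\phi\{\mathcal F(0)\}=\int\mathbb E\Big[\phi\{\mathcal F(0)\}\frac{e^{Q(u)}}{\int e^Q}\Big]du=\int\mathbb E\Big[\phi\{\mathcal F(-u)\}\frac{e^{Q(-u)}}{\int e^Q}\Big]du=\int_0^1\phi(z)\,dz.\qquad∎$$

### A.6 Proof of Theorem 4

*Upper bounds.* Conditions (C1)–(C3) hold with $b=1/20$, $\kappa=1/200$ and $\pi=1/4$. With $\Xi_n=\Xi$, we may take $\varepsilon_n=H/n$. The upper bounds in (a) and (c) follow from Corollary 1.

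For (b), use the brackets of Example 1 with $\Gamma\equiv1$. Since $\rho_n=(\log n)/n\le H/n$, condition (4) holds with $\delta_n=CH/n$. Now apply (12).

*Lower bounds with known nuisance.* Suppose that two subgroups $S^a$ and $S^b$, each combined with a prior on $\Xi$, give sample laws at total variation distance at most $\tau$. The triangle inequality for $P(\cdot\triangle\cdot)$ gives Le Cam's bound: every estimator has maximal risk at least

$$\tfrac12(1-\tau)\,P(S^a\triangle S^b).\tag{17}$$

If $\Xi$ is a single point, we may take $\tau=nP(S^a\triangle S^b)$. Two thresholds with $P(S^a\triangle S^b)=1/(2n)$ then prove the lower bound in (a).

For (c), fix a smooth nonzero function $\varphi$ with $0\le\varphi\le1$ and compact support in $(0,1)^k$. Scale it so that, for every $w\le1$, all sums of translates of $w^\nu\varphi(\cdot/w)$ on distinct cells of a grid of side $w$ lie in the unit Hölder ball.

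Take $w=1/\lceil n^{1/(\nu+k)}\rceil$, and switch each of the $w^{-k}$ bumps on or off. The bumps change disjoint sets, each of probability $w^{\nu+k}\int\varphi/4\le1/(4n)$. Applying the two-point argument to each bump under the uniform prior, as in Assouad's lemma, gives a lower bound of order $w^\nu\asymp n^{-\nu/(\nu+k)}$.

*Lower bounds due to the nuisance.* Put $J=\lfloor H/2\rfloor$ and $\epsilon=J/(2n)$, so that $H/(8n)\le\epsilon\le1/4$. Let $A\subset[0,1]^r$ be a box of volume $\epsilon$. Suppose that

$$S^a\triangle S^b\subset\{Z\in A\}\quad\text{almost surely.}\tag{18}$$

Divide each of the first two sides of $A$ into $J$ equal intervals. For $z\in A$, let $j_1(z)$ and $j_2(z)$ be the indices of the intervals containing $z_1$ and $z_2$. For tables $t_1,t_2\in\{0,1\}^J$, define

$$\sigma(z)=t_1\{j_1(z)\}\oplus t_2\{j_2(z)\}\quad\text{on }A,\qquad\sigma(z)=0\quad\text{off }A,$$

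where $\oplus$ is addition modulo 2. Let $\Xi$ consist of the parameters

$$\Lambda(u)=u,\qquad\beta=\gamma=0,\qquad g=\sigma,\qquad h=1-2\sigma.$$

A subject with label $j$ then has log relative risk $\sigma(Z)\oplus j$. The event probabilities lie in $[0.39,0.94]$, and the two regimes differ by at least $0.3$. Also $|\Xi|\le2^{2J}\le e^H$. Hence $\Xi$ is admissible. Give the table entries independent fair coin priors.

Form a bipartite multigraph with $J$ vertices on each side. For every subject with $Z_i\in A$, draw an edge from left vertex $j_1(Z_i)$ to right vertex $j_2(Z_i)$. A cycle of length $2l$, including a double edge when $l=1$, requires $2l$ distinct subjects in $A$. It also requires $l$ matches of $j_1$ on disjoint pairs and $l$ matches of $j_2$ on disjoint pairs. The probability of a cycle is therefore at most

$$\sum_{l\ge1}(n\epsilon/J)^{2l}=1/3.$$

If the graph is a forest, any binary values on its edges can be produced by assigning table entries outward from a root in each tree. This fact is familiar from hashing (Czech et al. 1992). The map from tables to edge values is linear modulo 2 and onto. Thus the variables $\sigma(Z_i)$ with $Z_i\in A$ are independent fair bits, and so are their sums modulo 2 with any fixed labels.

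Outside $A$, the labels under $S^a$ and $S^b$ agree by (18). Whenever the graph is a forest, the two mixtures therefore give the same conditional law to $(\Delta_1,\dots,\Delta_n)$ given all the covariates. Their total variation distance is at most $1/3$, and (17) gives

$$\mathcal R_n(H)\ge P(S^a\triangle S^b)/3.$$

For (b), take the thresholds $0$ and $2\epsilon$, and let $A=(1/2,1/2+\epsilon]\times[0,1]^{r-1}$. Then (18) holds in Design II, and $P(S^a\triangle S^b)=\epsilon/2\asymp H/n$.

For (c), put $w=\epsilon^{1/k}$. Take the threshold functions $0$ and $w^\nu\varphi(\cdot/w)$, and let $A=[0,w]^k\times[0,1]^{r-k}$. Then (18) holds, and

$$P(S^a\triangle S^b)=\tfrac14w^{\nu+k}\int\varphi\asymp(H/n)^{1+\nu/k}.$$

The larger of the two lower bounds for (c) is at least half their sum. ∎
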